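# The Worst-Case Capacity Loss of Nearest Neighbor Decoding with Processed Channel Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that maps each channel output into $\mathbb R^d$ and then performs nearest neighbor decoding is studied for discrete memoryless channels with $K$ inputs. The processing function, the constellation and the codebook are all optimized. The worst-case ratio of Shannon capacity to the resulting rate is determined, up to constant factors, for every $d\le K$. It is of order $\log K/\log\log K$ for $d=1$, and of order $1+\log(\log K/\log d)$ for $d\ge2$. For $d\ge\log K$ it equals $\log(\log K/\log d)$ up to an additive constant, and for $d=K^{\alpha}$ with $1/2<\alpha\le1$ it tends to $2-\alpha$. The ratio tends to one if and only if $d=K^{1-o(1)}$. The converses hold for every codebook and every decoder whose decision regions are convex in the processed outputs. Extensions to block processing and successive decoding are also given.

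## I. Introduction

A simple receiver for a complicated channel processes each output symbol by a function $g$ and passes the result to a nearest neighbor decoder. Zhang, Wang, Shen and Liang [1] showed that, under i.i.d. Gaussian codebooks, the best real-valued $g$ is the conditional expectation of the input. Receiver design then becomes a regression problem, which can be solved from training data. They name capacity as the eventual goal, with the codebook and the metric both adapted to the channel, and they propose optimizing the metric under structural constraints. This raises a question that precedes any learning: "If the processing function and the codebook were both chosen perfectly, how much capacity could a nearest neighbor decoder still lose?"

Two obstacles stand in the way. First, the generalized mutual information (GMI) used in [1] describes one random ensemble, and structured codebooks can do better under mismatched decoding [2]. Second, the data processing inequality is of no help, since even a real-valued $g$ can be injective. A converse must use the geometry of the decoder, and it must hold for all $g$ at once.

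Section II formulates the problem for channels with $K$ inputs and $d$-dimensional processing, and states the answer. The real scalar receiver of [1] can lose a factor of order $\log K/\log\log K$, whatever the codebook. Moving to the complex plane reduces the worst-case factor to order $\log\log K$. Further dimensions help very slowly: a bounded factor needs $d=K^{\Omega(1)}$, and a factor tending to one needs $d=K^{1-o(1)}$.

Section III proves the converses. Its main tool is a single-letter bound: no decoder with convex decision regions can exceed the best GMI of a metric that is *concave* in the processed output. Section IV gives matching schemes for every channel. Section V treats block processing and successive decoding, and Section VI concludes.

Logarithms are natural, rates are in nats, and constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

Nearest neighbor decoding under non-Gaussian noise was analyzed by Lapidoth [3]. Wang and Zhang [4] extended [1] to output-dependent scaling and found the optimal GMI, and rate splitting was studied in [5]. These works concern particular ensembles. The converses closest to ours are those of Kangarshahi and Guillén i Fàbregas [6] and Somekh-Baruch [7], which bound the mismatch capacity of a given additive metric. We borrow their idea of an auxiliary receiver. Restrictions to integer metrics [8] and to finitely many output levels [9] have also been studied, but neither is a restriction on dimension. Recent dimension lower bounds for embeddings [10], [11] concern similarities and rankings, without coding. To our knowledge, the loss of the fully optimized receiver has not been determined before.

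## II. Problem Formulation and Main Result

### A. Receivers

Let $W$ be a discrete memoryless channel with inputs $\mathcal X=\{1,\dots,K\}$, a finite output alphabet $\mathcal Y$, and capacity $C=C(W)>0$. We assume $K\ge3$ and write $T=\log K$. A rate is achievable if the average error probability vanishes as the block length $N$ grows.

**Definition 1.** Let $C_d(W)$ be the supremum of rates achievable, with arbitrary codebooks, by the rule

$$\hat m=\arg\min_m\sum_{n=1}^N\|g(y_n)-f(x_n(m))\|^2 .\tag{1}$$

Here $f:\mathcal X\to\mathbb R^d$ and $g:\mathcal Y\to\mathbb R^d$ are arbitrary but do not depend on $N$, and ties go to the smallest index.

Let $\bar C_d(W)$ be the same supremum for decoders that output $m$ exactly when $(g(y_1),\dots,g(y_N))\in D_m$, where the $D_m$ are arbitrary disjoint convex subsets of $\mathbb R^{Nd}$.

Voronoi cells are convex, so $C_d\le\bar C_d\le C$. The second class does not tie the decoder to the transmitted symbols. With $d=1$ it therefore contains the receiver of [1], with any learned $g$ and any map from codeword symbols to channel inputs. With $d=3$ it contains the rule $\sum_n|g_1(y_n)-g_2(y_n)x_n|^2$ of [4], which depends on $y_n$ linearly through $\overline{g_1}g_2$ and $|g_2|^2$, apart from a term common to all messages.

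The worst-case losses are

$$\kappa(K,d)=\sup_W\frac{C(W)}{C_d(W)},\qquad \bar\kappa(K,d)=\sup_W\frac{C(W)}{\bar C_d(W)} .$$

Clearly $1\le\bar\kappa\le\kappa$.

### B. Review of an Achievable Rate Formula

The following form of the GMI is standard; see [12], and [13] for the use of input blocks.

**Proposition 1.** Let $(X,Y)\sim P\times W$ and $s(x,y)=\langle f(x),g(y)\rangle$. Then

$$C_d\ge\mathbf E\Big[s(X,Y)-\log\sum_xP(x)e^{s(x,Y)}\Big].\tag{2}$$

The same holds, after division by $S$, when $P$ is a distribution on input blocks of length $S$ and $s$ is summed over the block.

*Proof:* Draw the codewords uniformly from a class of type $P_N\to P$. They have equal energy, so (1) maximizes $\sum_ns(x_n,y_n)$. The uniform law on the class is at most a polynomial in $N$ times $P_N^N$. By Markov's inequality, a wrong codeword scores at least as high as the true one with conditional probability at most

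$$\mathrm{poly}(N)\exp\Big(-\sum_n\Big[s(x_n,y_n)-\log\sum_xP_N(x)e^{s(x,y_n)}\Big]\Big).$$

The law of large numbers and the union bound finish the proof. Blocks are treated as single symbols. **Q.E.D.**

Suppose $P$ is supported on at most $d+1$ inputs. Place them at the origin and the unit vectors. Then $s$ is arbitrary up to a function of $y$, and taking $s=\log(W+\epsilon)$ with $\epsilon\to0$ gives

$$C_d\ge I(P,W).\tag{3}$$

In particular $C_{K-1}=C$.

### C. Main Result

**Proposition 2.** The following statements hold for both $\kappa$ and $\bar\kappa$.

(a) As $K\to\infty$, $\kappa(K,1)=\Theta(T/\log T)$.

(b) For $2\le d\le K$,

$$\log\frac{T}{\log d+\log T}-4\;\le\;\kappa(K,d)\;\le\;\frac{d+1}{d-1}\log\frac{T}{\log d}+O(1).$$

Consequently $\kappa(K,d)=\Theta\big(1+\log(T/\log d)\big)$. If also $d\ge T$, then $\kappa(K,d)=\log(T/\log d)+O(1)$.

(c) Let $K\to\infty$ with $d\le K$ and $\log d/\log K\to\alpha$. Then $\liminf\kappa(K,d)\ge2-\alpha$, and $\kappa(K,d)\to2-\alpha$ if $\alpha>1/2$. In particular, $\kappa(K,d)\to1$ if and only if $d=K^{1-o(1)}$.

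*Proof:* The lower bounds on $\bar\kappa$ follow from Propositions 3–5, and the upper bounds on $\kappa$ are Propositions 6–8. For the consequences in (b), use $\kappa\ge1$ and distinguish two cases. If $d\ge T$, then $\log d+\log T\le2\log d$ and $\frac{2}{d-1}\log\frac{T}{\log d}=O(1)$. If $d<T$, the lower bound is at least $\frac12\log T-O(1)$ and the upper bound is at most $3\log T+O(1)$. **Q.E.D.**

## III. Converse Bounds for Arbitrary Codebooks

### A. A Single-Letter Bound

**Definition 2.** Fix $P$ and $g$, and let $\Omega$ be the convex hull of $g(\mathcal Y)$. A family of continuous concave functions $\phi_x:\Omega\to\mathbb R$, indexed by the support of $P$, is *admissible* if

$$\sum_xP(x)e^{\phi_x(u)}\le1\quad\text{for all }u\in\Omega.\tag{4}$$

Let $J(P,g)$ be the supremum of $\mathbf E\,\phi_X(g(Y))$ over admissible families. Let $J_d(W)$ be the supremum of $J(P,g)$ over $P$ and $g:\mathcal Y\to\mathbb R^d$.

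Condition (4) implies $\phi_x\le\tau(x):=\log(1/P(x))$. By Jensen's inequality it also implies $\mathbf E\,\phi_X(u)\le0$ for each fixed $u$.

**Lemma 1.** For $(X,Y)\sim P\times W$, there exist a finite-valued random variable $Z$ and a map $u(\cdot)$ such that

$$\mathbf E[g(Y)\mid X,Z]=u(Z),\qquad I(X;Z)\le J(P,g).$$

*Proof:* Let $\mathcal M$ be the set of distributions $\pi$ on $\operatorname{supp}P\times\mathcal Y$ for which some $u\in\Omega$ satisfies $\sum_y\pi(x,y)(g(y)-u)=0$ for every $x$. This set is compact and contains all point masses. Put $F(\pi)=D(\pi_X\|P)$ on $\mathcal M$, and let $\check F$ be its lower convex envelope on the whole simplex.

The convex hull of the graph of $F$ is compact. Hence $\check F$ is lower semicontinuous, and there is a finite mixture

$$P\times W=\sum_z\lambda_z\pi_z,\qquad \pi_z\in\mathcal M,\qquad \check F(P\times W)=\sum_z\lambda_zF(\pi_z).$$

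Let $Z$ be the mixture index. It has the required conditional mean, and $I(X;Z)=\check F(P\times W)$.

Now $\check F$ is the supremum of its affine minorants $\pi\mapsto\sum\pi(x,y)a(x,y)$. Given such an $a$, define

$$\phi_x(u)=\max\Big\{\sum_y\nu(y)a(x,y):\ \nu\text{ is a distribution with }\sum_y\nu(y)g(y)=u\Big\}.$$

This function is concave and piecewise linear, and $\phi_x(g(y))\ge a(x,y)$.

Fix $u$. Let $\pi$ have input marginal proportional to $P(x)e^{\phi_x(u)}$, with the maximizing $\nu$ as its conditional laws. Then $\pi\in\mathcal M$, and

$$0\ge\sum\pi(x,y)a(x,y)-F(\pi)=\log\sum_xP(x)e^{\phi_x(u)}.$$

So the family is admissible, and $\mathbf E\,a(X,Y)\le J(P,g)$. Taking the supremum over $a$ proves the lemma. **Q.E.D.**

**Proposition 3.** For every channel and every $d$, $\bar C_d(W)\le J_d(W)$.

*Proof:* Consider codes of rate $R$ whose error probabilities $\epsilon_N$ vanish, with a fixed $g$. Let $P_N$ be the input distribution averaged over messages and positions. Pass to a subsequence along which $P_N\to P$.

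Take $Z$ from Lemma 1. For inputs outside the support of $P$, let $Z=(X,Y)$ and $u(Z)=g(Y)$. Generate $Z_n$ from $(X_n,Y_n)$ independently at each position. This defines a memoryless channel $V$ from $X$ to $Z$. Let $p$ be the smallest positive value of $\Pr[Y=y\mid X=x,Z=z]$, which does not depend on $N$.

Replace each $D_m$ by the convex hull of the finitely many processed output sequences that it contains. The regions remain disjoint, and they are now compact.

Fix $m$ and $z^N$, and suppose that $\mathbf u=(u(z_1),\dots,u(z_N))$ lies outside $D_m$. Then some $\mathbf v=(v_1,\dots,v_N)$ satisfies $\langle\mathbf v,\mathbf w-\mathbf u\rangle<0$ for all $\mathbf w\in D_m$. The decoder therefore errs whenever

$$\Sigma=\sum_n\xi_n\ge0,\qquad \xi_n=\langle v_n,g(Y_n)-u(z_n)\rangle .$$

Given $m$ and $z^N$, the $\xi_n$ are independent and centered, and $p\max\xi_n^2\le\mathbf E\xi_n^2$. Hence $\mathbf E\Sigma^4\le(3+1/p)(\mathbf E\Sigma^2)^2$.

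We use the fourth moment method [14]. Hölder's inequality gives $(\mathbf E|\Sigma|)^2\ge\mathbf E\Sigma^2/(3+1/p)$. The Cauchy–Schwarz inequality gives $\frac14(\mathbf E|\Sigma|)^2=(\mathbf E\Sigma_+)^2\le\mathbf E\Sigma^2\,\Pr[\Sigma>0]$. Thus

$$\Pr[\Sigma\ge0]\ge\frac{1}{4(3+1/p)},$$

and this also holds when $\Sigma\equiv0$.

It follows that $(u(Z_1),\dots,u(Z_N))$ lies in the region of the transmitted message except with probability $4(3+1/p)\epsilon_N\to0$. The message can therefore be decoded from $Z^N$ alone. Fano's inequality gives $R\le\lim I(P_N,V)=I(X;Z)\le J(P,g)$. **Q.E.D.**

### B. Case Study: A Symmetric Channel

Let $Y=X$ with probability $1/2$. Otherwise let $Y$ be an independent uniform symbol $U\in\mathcal X$. Then $C\ge\frac12T-\log2$.

**Proposition 4.** For this channel, $J_1\le\log(2\lceil\log_2K\rceil+3)$. Hence $\bar\kappa(K,1)\ge(\frac12-o(1))\,T/\log T$.

*Proof:* A constant $g$ gives $J=0$. Otherwise translate $g$ so that $\mathbf Eg(U)=0$, and write $\Omega=[b_-,b_+]$ with $b_-<0<b_+$. Put $n=\lceil\log_2K\rceil$ and

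$$\mathcal Z=\{0\}\cup\{2^{-j}b_+,\ 2^{-j}b_-:\ 0\le j\le n\}.$$

We claim that every continuous concave $\phi$ and every $a\in\Omega$ satisfy

$$\tfrac12\phi(a)+\tfrac12\mathbf E\,\phi(g(U))\le\max_{z\in\mathcal Z}\phi(z).\tag{5}$$

We may assume $\phi(0)=0$ and, by symmetry, $a\ge0$. The right side is then nonnegative, and $\mathbf E\,\phi(g(U))\le0$ by Jensen's inequality. So we may also assume $\phi(a)>0$.

If $a\ge2^{-n}b_+$, some $z\in\mathcal Z$ lies in $[a/2,a]$. Concavity gives $\phi(z)\ge\phi(a)/2$, which proves (5).

Otherwise $a<b_+/K$. Let $\lambda>0$ be the right derivative of $\phi$ at $0$. The function $\lambda u-\phi(u)$ is nonnegative, and $g(U)=b_+$ with probability at least $1/K$. Therefore

$$\mathbf E\,\phi(g(U))\le\frac{\phi(b_+)-\lambda b_+}{K},\qquad \phi(a)\le\frac{\lambda b_+}{K}.$$

The left side of (5) is thus at most $\phi(b_+)/(2K)$, and (5) holds again.

Apply (5) to each $\phi_x$ with $a=g(x)$. By Jensen's inequality and (4),

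$$\mathbf E\,\phi_X(g(Y))\le\mathbf E\max_{z\in\mathcal Z}\phi_X(z)\le\log\sum_{z\in\mathcal Z}\mathbf Ee^{\phi_X(z)}\le\log|\mathcal Z|.$$

**Q.E.D.**

For $K=2^{64}$ the capacity is at least $31$ bits, while no real-valued processing function and no codebook can exceed $7.04$ bits. In contrast, Lemma 4 below gives $C_2\ge(\frac16-o(1))\log K$ on the same channel.

### C. Case Study: List Channels

For $1\le t\le T$, the *list channel* $W_t$ outputs a set $A\subseteq\mathcal X$. The set contains the input, and it contains each other symbol independently with probability $e^{-t}$. Under a uniform input, the posterior is uniform on $A$, so

$$I(X;A)\ge T-\log(1+Ke^{-t})\ge t-\log2.\tag{6}$$

The next lemma says that a list is nearly useless to the receiver once it holds many more than $d$ plausible candidates. Put

$$\rho=\log d+2\log T.$$

**Lemma 2.** On $W_t$, every $P$, every $g$ into $\mathbb R^d$ and every admissible family satisfy

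$$\mathbf E\,\phi_X(g(A))\le\mathbf E\big[\min(\tau(X),t)\,\mathbf 1\{\tau(X)\le t+\rho\}\big]+4.$$

*Proof:* Let $\mathbf E_0$ denote expectation when every symbol belongs to $A$ independently with probability $e^{-t}$. For any function $h$,

$$\mathbf E\,h(X,A)=\mathbf E_0\sum_{x\in A}e^tP(x)h(x,A).\tag{7}$$

Let $\beta_x(u)\in[0,t]$ be $\phi_x(u)$ clipped to that interval, so that $\phi_x\le\beta_x+(\phi_x-t)_+$. By $z_+\le e^{z-1}$, (7) and (4),

$$\mathbf E\big(\phi_X(g(A))-t\big)_+\le1/e.$$

Inputs with $\tau(x)\le t+\rho$ have $\beta_x\le\min(\tau(x),t)$, which gives the main term. It remains to bound the contribution of the set $\mathcal L=\{x:\tau(x)>t+\rho\}$.

*A finite set of dominating points.* We use the support-constraint argument of convex programming [15]. Let $\mathcal F$ consist of the compact convex sets $\{u\in\Omega:\phi_x(u)\ge k\}$, for integers $1\le k\le t$. Then $|\mathcal F|\le KT$. Given $w\in\Omega$, intersect $\Omega$ with all members of $\mathcal F$ that contain $w$, and let $u$ be the point of least norm in the intersection. Then

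$$\beta_x(w)\le\beta_x(u)+1\quad\text{for all }x.\tag{8}$$

Those members, together with the convex set $\{v\in\Omega:\|v\|<\|u\|\}$, have empty intersection. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. The last set must be among them, since the others all contain $w$. So $u$ is the point of least norm in the intersection of $\Omega$ with at most $d$ members of $\mathcal F$. As $w$ varies, $u$ therefore ranges over a fixed set $\mathcal U$ with

$$|\mathcal U|\le(KT+1)^d\le e^{2dT}.$$

*A maximal inequality.* By (7) and (8), the contribution of $\mathcal L$ is at most $1+\mathbf E_0\max_{u\in\mathcal U}\Sigma_u$, where

$$\Sigma_u=\sum_{x\in\mathcal L}\mathbf 1\{x\in A\}\,e^tP(x)\beta_x(u).$$

The summands are independent and lie in $[0,b]$, with $b=Te^{-\rho}=1/(dT)$. By (4), $\mathbf E_0\Sigma_u\le\sum_xP(x)e^{\phi_x(u)-1}\le1/e$. Since $e^z\le1+(e-1)z$ on $[0,1]$,

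$$\mathbf E_0\max_u\Sigma_u\le b\log\sum_u\mathbf E_0e^{\Sigma_u/b}\le b\log|\mathcal U|+\frac{e-1}{e}\le2+\frac{e-1}{e}.$$

The constants add up to $4$. **Q.E.D.**

We now mix lists of different sizes, so that no input distribution suits them all. The first mixture below has a harmonic tail. A similar device is used to bound the loss of expected rate on slow fading channels [16].

**Proposition 5.** For $2\le d\le K$, some channel has

$$\frac{C}{J_d}\ge\log\frac{T}{\log d+\log T}-4.$$

If $K\to\infty$ and $\log d/\log K\to\alpha$, then $\liminf\sup_WC/J_d\ge2-\alpha$.

*Proof:* Let the channel act as $W_t$ with probability $\mu(t)$ and reveal $t$. With the remaining probability it outputs an erasure, which contributes at most $0$ to $J_d$. By (6) and Lemma 2,

$$C\ge\sum_t\mu(t)(t-\log2),\qquad J_d\le\sup_{\tau\ge0}\sum_t\mu(t)\big[\min(\tau,t)\mathbf 1\{\tau\le t+\rho\}+4\big].\tag{9}$$

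First, support $\mu$ on $\{1,\dots,\lfloor T\rfloor\}$, with tails $\sum_{t\ge k}\mu(t)=1/(k+\rho)$. Given $\tau$, put $k=\max(1,\lceil\tau-\rho\rceil)$. Only states $t\ge k$ contribute to the first term in the bracket, and their total contribution is at most $\tau/(k+\rho)\le1$. Hence $J_d\le1+4/(1+\rho)$. Also

$$C\ge\sum_{k=1}^{\lfloor T\rfloor}\frac1{k+\rho}-1\ge\Gamma:=\log\frac{T}{1+\rho}-1.$$

Since $\Gamma\le\log T\le\rho/2$, the ratio is at least $\Gamma-2$. The first claim follows because $1+\rho\le e(\log d+\log T)$.

Second, suppose $\alpha<1$; the case $\alpha=1$ follows from the same computation with the first state omitted. Fix $\epsilon\in(0,1)$, and take $\mu(\epsilon T)=(1-\alpha)/2$ and $\mu(T)=\epsilon/2$. Then $C\ge\frac{\epsilon T}{2}(2-\alpha-o(1))$.

For $\tau\le\epsilon T+\rho$, the sum in (9) is at most

$$\frac{\epsilon T}{2}(1-\alpha)+\frac\epsilon2(\epsilon T+\rho)+4=\frac{\epsilon T}{2}(1+\epsilon+o(1)).$$

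For larger $\tau$ it is at most $\epsilon T/2+4$. Let $K\to\infty$ and then $\epsilon\to0$. **Q.E.D.**

## IV. Achievable Rates for Arbitrary Channels

### A. Splitting the Capacity

In this section $P$ achieves capacity and $Q$ is its output distribution. Discard outputs that no input can produce, and put

$$L(x,y)=\frac{W(y|x)}{Q(y)},\qquad \imath=\log L(X,Y),\qquad \psi(l)=l\log l-l+1\ge0.$$

The optimality conditions for capacity [17, Thm. 4.5.1] state that

$$\sum_yQ(y)\psi(L(x,y))=D(W(\cdot|x)\,\|\,Q)\le C\quad\text{for every }x.\tag{10}$$

For $\sigma\ge0$, define

$$\psi_\sigma(l)=\int_1^l\log\min(v,e^\sigma)\,dv,\qquad \Psi_\sigma=\mathbf E_{P\times Q}\,\psi_\sigma(L).$$

Since $\psi(l)-\psi_\sigma(l)\le l(\log l-\sigma)_+$,

$$C\le\Psi_\sigma+\mathbf E(\imath-\sigma)_+.\tag{11}$$

For $s\ge1$ we also have

$$\mathbf E(\imath-s)_+\le Ke^{-s}C.\tag{12}$$

Indeed, $L(x,y)\le1/P(x)$, so only inputs with $P(x)<e^{-s}$ contribute. Their total probability is at most $Ke^{-s}$. Each contributes at most $C$, by (10) and $l(\log l-s)_+\le\psi(l)$.

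The term $\Psi_\sigma$ can be collected with few inputs. The proof uses the contrastive lower bound on mutual information; see [18].

**Lemma 3.** For $\sigma\ge0$, $C_d\ge\big(1-\frac{2e^\sigma}{d+1}\big)\Psi_\sigma$. For $\sigma\ge1$, $\Psi_\sigma\le32\sigma C_1$.

*Proof:* Draw $M=d+1$ inputs $x_j$ independently from $P$, and use them with equal probability. Let $h(x,y)\ge0$ be positive wherever $L$ is. The mutual information is at least the mean of $\log\big[h(X,Y)/\frac1M\sum_jh(x_j,Y)\big]$. Average over the draw and apply $\log z\le z-1$ to the denominator. By (3) and $\mathbf E_{P\times Q}L=1$,

$$C_d\ge\mathbf E_{P\times Q}\Big[L\log h-h+1-\frac{(L-1)(h-1)}{M}\Big].\tag{13}$$

Take $h=\min(L,e^\sigma)$, so that $L\log h-h+1=\psi_\sigma(L)$. We have $(L-1)(h-1)\le2e^\sigma\psi_\sigma(L)$. For $L<1$ this follows from $-\log v\ge1-v$. For $L\ge1$ it follows because the integrand of $\psi_\sigma$ is at least the concave function $e^{-\sigma}(\min(v,e^\sigma)-1)$. This proves the first claim.

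For the second, take $M=2$ and $h=1+\chi/8$, where $\chi=\min(L-1,1)$. Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $L\chi^2\le2(L-1)\chi$. Then (13) gives $C_1\ge\frac1{32}\mathbf E_{P\times Q}[(L-1)\chi]$. Finally, $\psi_\sigma(L)\le\sigma(L-1)\chi$ for $\sigma\ge1$. **Q.E.D.**

### B. Two or More Dimensions

Large information densities are collected by making very reliable symbol decisions. These are placed on a sphere, and all other outputs are sent to its center.

**Lemma 4.** For $d\ge2$ and $t\ge20$,

$$C_d\ge\frac{d-1}{d+1}\,(t-2\log t-10)\,\Pr[\imath\ge t].$$

*Proof:* Put $M=\lfloor(e^t/4t^2)^{(d-1)/(d+1)}\rfloor$ and $\epsilon=tMe^{-t}<1$. Draw $x_1,\dots,x_M$ independently from $P$, and use them with equal probability.

Say that $y$ *points to* $j$ if $L(x_j,y)>0$ and $\sum_{k\ne j}L(x_k,y)\le\epsilon L(x_j,y)$. In that case $j$ is unique, $x_j$ occurs only once in the draw, and the other indices have posterior probability at most $\epsilon$.

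Given the transmitted input and the output, each other $L(x_k,Y)$ has mean one. By Markov's inequality, on average over the draw,

$$\Pr[Y\text{ points to the transmitted index}]\ge\Big(1-\frac{Me^{-t}}{\epsilon}\Big)\Pr[\imath\ge t].\tag{14}$$

Fix a draw that attains this bound.

Put $r=M^{-1/(d-1)}$. A maximal $r$-separated subset of the unit sphere has at least $M$ points, because the balls of radius $r$ around their projections cover the unit ball of $\mathbb R^{d-1}$. Assign distinct points of this subset to the distinct drawn inputs; this defines $f$. Let $\theta=2r^{-2}\log M$. Set $g(y)=\theta f(x_j)$ if $y$ points to $j$, and $g(y)=0$ if it points nowhere.

Outputs of the second kind contribute zero to (2). For an output that points to $j$, every other index scores at most $\theta-\log M$. The sum inside the logarithm in (2) is then at most $2e^\theta/M$, and the transmitted input has conditional mean score at least $\theta-2\theta\epsilon$. Such an output therefore contributes at least

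$$\log M-\log2-2\theta\epsilon.\tag{15}$$

Our choices give $2\theta\epsilon\le1$ and $\log M\ge\frac{d-1}{d+1}(t-\log4t^2)-\log2$. Multiplying (14) by (15), and using $\frac{d+1}{d-1}\le3$, proves the lemma. **Q.E.D.**

**Proposition 6.** For $2\le d\le K$, $\kappa(K,d)\le\frac{d+1}{d-1}\log\frac{T}{\log d}+O(1)$.

*Proof:* Take $\sigma=\max(40,\log(d/4))$, so that $\sigma\ge\frac12\log d$. Lemma 3 gives $\Psi_\sigma=O(C_d)$. By (11), and (12) with $s=2T$,

$$\Big(1-\frac1K\Big)C\le O(C_d)+\int_\sigma^{\max(\sigma,2T)}\Pr[\imath\ge t]\,dt.\tag{16}$$

The function $(t-2\log t-10)^{-1}-t^{-1}$ is integrable on $[40,\infty)$. By Lemma 4, the integral in (16) is therefore at most $\big(\frac{d+1}{d-1}\log\frac{T}{\log d}+O(1)\big)C_d$. Dividing by $1-1/K$ changes the ratio by $O(1)$. **Q.E.D.**

### C. Polynomial Dimension

When $d$ is large, a random projection in the manner of [19] can represent a whole list of candidates.

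**Proposition 7.** If $K\to\infty$, $d\le K$ and $\log d/\log K\to\alpha>1/2$, then $\limsup\kappa(K,d)\le2-\alpha$.

*Proof:* Take $\sigma=\log(d/T)$. Lemma 3 gives $\Psi_\sigma\le(1+o(1))C_d$. Here and below, $o(1)$ is uniform over channels.

Let $a(x,y)=\log L(x,y)$ when $L(x,y)\ge e^\sigma$, and $a(x,y)=0$ otherwise. Give the vectors $f(x)$ independent uniform entries $\pm d^{-1/2}$, and put $g(y)=\sum_xa(x,y)f(x)$. Then $s(x,y)-a(x,y)$ is a centered sum of random signs, whose exponential moment is at most $\exp\big(\sum_{x'}a(x',y)^2/2d\big)$. Averaging (2) over $f$ and applying Jensen's inequality,

$$C_d\ge\mathbf E\,a(X,Y)-\sum_yQ(y)\log\sum_xP(x)e^{a(x,y)}-\frac1{2d}\sum_{x,y}Q(y)a(x,y)^2 .$$

The middle sum is at most $\Pr[\imath\ge\sigma]$, by $\log z\le z-1$. For $l\ge e^\sigma\ge e^2$ we have $(\log l)^2\le2\sigma e^{-\sigma}\psi(l)$. By (10), the last term is thus at most $K\sigma e^{-\sigma}C/d\le KT^2C/d^2=o(C)$. Therefore

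$$\mathbf E[\imath\,\mathbf 1\{\imath\ge\sigma\}]\le(1+o(1))C_d+o(C).$$

With $s=T+\log T$,

$$(\imath-\sigma)_+\le(1-\sigma/s)\,\imath\,\mathbf 1\{\imath\ge\sigma\}+(\imath-s)_+ .$$

Since $\sigma/s\to\alpha$, (11) and (12) give $(1-o(1))C\le(2-\alpha+o(1))C_d$. **Q.E.D.**

### D. One Dimension

On a line there is no sphere with many points. We instead use scores that exclude candidates on one side only, and a codebook that sends each index in both orders.

**Proposition 8.** As $K\to\infty$, $\kappa(K,1)=O(T/\log T)$.

*Proof:* Let $K$ be large and take $\sigma=\sqrt T$. If $\Psi_\sigma\ge C/4$, Lemma 3 gives $C\le128\sqrt T\,C_1$, which suffices. Otherwise (11), and (12) with $s=2T$, give

$$p:=\Pr[\imath\ge\sigma]\ge\frac{C}{4T}.$$

Put $E_x=\{y:L(x,y)\ge e^\sigma\}$ and $p(x)=W(E_x|x)$. Since $\psi(l)\ge l$ for $l\ge e^2$, (10) gives $p(x)\le C$ and $Q(E_x)\le e^{-\sigma}C$. The set $\mathcal G=\{x:p(x)\ge p/2\}$ then has $P(\mathcal G)\ge p/(2C)\ge1/(8T)$.

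Let $M=\lceil T^{1/4}\rceil$ and $B=T^2$. Draw $x_1,\dots,x_M$ independently from $P$ conditioned on $\mathcal G$. For $j\ne k$, the mean of $W(E_{x_j}|x_k)$ is at most $8Te^{-\sigma}C$. So some draw satisfies

$$\sum_{j\ne k}W(E_{x_j}|x_k)\le8M^2Te^{-\sigma}C\le B^{-M}C.\tag{17}$$

Its inputs are distinct, because $B^{-M}C<p/2$.

Put $\ell=\lceil2/p\rceil\le12T/C$ and $\theta=1/(4\ell C)\ge1/(48T)$, and define

$$f(x_k)=-\theta B^{-k},\qquad g(y)=\sum_jB^j\,\mathbf 1\{y\in E_{x_j}\}.$$

Use $M$ equiprobable blocks. Block $k$ consists of $\ell$ copies of $x_k$, followed by $\ell$ copies of $x_{M+1-k}$. All scores are nonpositive. By (17), the transmitted block has mean score at least $-2\ell\cdot2\theta C=-1$.

With probability at least $(1-1/e)^2>1/3$, each half of the block produces an output in the set $E_x$ of its own input $x$. Every block $k'<k$ then scores at most $-\theta B$ because of the first half. Every block $k'>k$ does so because of the second half.

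Since $\theta B\ge\log M$, the sum inside the logarithm in (2) is at most $2/M$ on this event. It is always at most $1$. Proposition 1 gives

$$C_1\ge\frac1{2\ell}\Big(\frac13\log\frac M2-1\Big)=\Omega\Big(\frac{C\log T}{T}\Big).$$

**Q.E.D.**

## V. Discussion on Extensions

### A. Block Processing

The receiver of [1, Sec. IV-A] processes $S$ outputs jointly, with $d=S$. For a fixed channel, Lemma 4 applied to $W^S$ shows that $C_S(W^S)/S\to C(W)$. This convergence is not uniform over channels.

**Proposition 9.** For every $S$, the lower bounds in Proposition 2 remain valid when $\bar C_d(W)$ is replaced by $\bar C_d(W^S)/S$. Here $d$ is the dimension used for a whole block, and the channel may depend on $S$.

*Proof:* Those bounds were obtained from channels with a large ratio $C(W)/J_d(W)$. Let $W_\eta$ erase the output of such a channel with probability $1-\eta$, so that $C(W_\eta)=\eta C(W)$. Take an admissible family for $W_\eta^S$, and condition on the erasure pattern.

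If all outputs are erased, the contribution is at most $0$. If only position $n$ survives, the functions $\mathbf E[\phi_{X^S}(\cdot)\mid X_n=x]$ are concave, and they are admissible for the law of $X_n$ by Jensen's inequality. The contribution is then at most $J_d(W)$. Any other pattern contributes at most $H(X^S)\le ST$, and these patterns have total probability at most $S^2\eta^2$.

Hence $J_d(W_\eta^S)/S\le\eta J_d(W)+S^2T\eta^2$. Apply Proposition 3 and let $\eta\to0$. **Q.E.D.**

### B. Successive Decoding

Multilevel coding [20] and rate splitting [5] decode in stages. Let the message be a tuple $(m_1,\dots,m_k)$, encoded arbitrarily, and let stage $j$ decide $m_j$. At each position, a stage selects a processing function into $\mathbb R^d$ from a finite collection that does not depend on $N$. It then applies disjoint convex decision regions. Both the selection and the regions may depend on earlier decisions. Let $\kappa_k(K,d)$ be the worst-case loss of such receivers.

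**Proposition 10.** For $2\le d\le K$ and $k\ge1$,

$$\kappa_k(K,d)=\Theta\Big(1+\frac1k\log\frac{T}{\log d}\Big).$$

The upper bound is attained with nearest neighbor decoding at each stage.

*Proof:* For the converse, consider stage $j$ supplied with the correct earlier messages, and let $G_n$ be the function it selects at position $n$. Pass to a subsequence along which the averaged law of $(X_n,G_n)$ converges. For each function in the collection, take the auxiliary variable of Proposition 3 for the limiting conditional input law. Use $Z=(X,Y)$ for functions of limiting probability zero.

As in that proof, $m_j$ can be decoded from $Z^N$ and the earlier messages. The relevant conditional mutual information is at most $\sum_nI(X_n;Z_n\mid G_n)\le N(J_d+o(1))$. The total rate is thus at most $kJ_d(W)$. Proposition 5 and $\kappa_k\ge1$ give the lower bound.

For achievability, take $\sigma$ as in (16), and let $\mathcal T$ be the set of numbers $2^n\sigma\le2T$ with $n\ge0$. Then $|\mathcal T|=O(1+\log(T/\log d))$. By (16), either $C=O(C_d)$ and one stage suffices, or

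$$\sum_{t\in\mathcal T}t\Pr[\imath\ge t]\ge C/3.$$

In the latter case, keep the $k'=\min(k,|\mathcal T|)$ largest terms, and order their thresholds as $t_1>\dots>t_{k'}$. Give layer $j$ an i.i.d. uniform codebook over $M_j=\lfloor e^{t_j/10}\rfloor$ symbols, equally spaced on the unit circle. Map each tuple of layer symbols to a channel input drawn independently from $P$.

Once the earlier layers are known, $M_j'=M_j\cdots M_{k'}\le e^{t_j/5}$ equiprobable tuples remain. Define pointing among these tuples with $\epsilon=2M_j'e^{-t_j}$. By (14), the output points to the transmitted tuple with probability at least $\frac12\Pr[\imath\ge t_j]$.

Send a pointing output to $\theta=2M_j^2\log M_j$ times the indicated symbol of layer $j$, and send every other output to zero. Then $2\theta\epsilon\le1$. The bound (15), with $M=M_j$, is at least $t_j/40$. The constellation has constant energy, so the argument of Proposition 1 applies to each layer, with the later layers acting as memoryless noise.

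On average over the random map, the stage rates add up to at least

$$\frac1{80}\sum_jt_j\Pr[\imath\ge t_j]\ge\frac{C}{240}\min\Big(1,\frac{k}{|\mathcal T|}\Big).$$

Some map attains this bound. **Q.E.D.**

For fixed $d\ge2$, order $\log\log K$ stages are thus necessary and sufficient to obtain a constant fraction of capacity on every channel.

## VI. Conclusion

We determined the order of the largest capacity loss that nearest neighbor decoding can incur after the processing function, the constellation and the codebook have been optimized. The loss is due to the decoder's geometry, so no amount of training data removes it. The second real dimension reduces it exponentially, and each further constant-factor reduction is far more costly.

These are worst-case results. The channel that defeats one dimension is an ordinary symmetric channel, but the list channels used for $d\ge2$ have exponentially large output alphabets, and many familiar channels lose little or nothing. Some constants also remain open. For fixed $d\ge2$, the coefficient of $\log\log K$ is only located between $1$ and $(d+1)/(d-1)$. For $d=K^\alpha$ with $0<\alpha\le1/2$, the loss is determined as $\log(1/\alpha)$ only up to an additive constant.
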